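\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\PSpace}{\textsc{PSpace}\xspace}

\title{On the Hardness of Opacity Verification for\\
Partially Ordered Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system is current-state opaque if a passive intruder can never be sure that
it is in a secret state. Balun and Masopust proved that verifying this property
is \PSpace-complete even for deterministic automata that have two observable
events, one unobservable event, and no cycles other than self-loops. Their proof
rests on the hardness of universality for binary partially ordered automata,
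followed by three transformations. We give a short proof that starts from the
definition of \PSpace and writes down the deterministic system directly. It
reads observations in a unary code in which no observation is malformed. Small
changes to the system reprove the universality result and show that opacity
verification stays hard with a single unobservable transition, if states may be
neither secret nor non-secret.
\end{abstract}

\section{Introduction}
Many systems have to hide part of their behavior from those who watch them.
Opacity expresses this requirement with respect to an intruder who knows the
model of the system and sees some of its events. The secret may be given as a
set of states, as in \citet{Bryans2005} and \citet{Saboori2007}, or as a set of
behaviors; \citet{Jacob2016} survey the variants. We are concerned with
current-state opacity, which demands that every observation consistent with a
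secret state be consistent with a non-secret state too.

\citet{Cassez2012} related the verification of this property to universality of
nondeterministic automata, which explains why it is \PSpace-complete in general.
\citet{Balun2019} asked whether structurally simple models are easier. Their
main result, Theorem~13, says that the problem remains \PSpace-complete for
partially ordered deterministic automata, that is, those whose only cycles are
self-loops, over three events of which one is unobservable.

The core of their proof is a theorem of \citet[Theorem~3]{Kroetzsch2017}:
universality is \PSpace-complete for partially ordered nondeterministic automata
over two events. That theorem is proved by writing computations of a Turing
machine in a fixed-length binary code with synchronization markers. Four
families of regular expressions then detect five kinds of malformed codes, two
kinds of wrong beginnings, wrong steps, and two kinds of wrong endings.
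\citet{Balun2019} pass from universality to opacity, remove nondeterminism by
means of new events, encode these events in unary, and merge the initial states.
We know of no simpler proof. The later study of \citet{Masopust2021} quotes the
same theorem for binary alphabets, and the binary encoding of
\citet[Lemma~2]{Balun2021} turns self-loops into longer cycles.

Our contribution is a direct proof of the result of Balun and Masopust
(Theorem~\ref{main}). We read a block $0^j1$ as the symbol $\min(j,k)$ of the
alphabet $\{0,\ldots,k\}$. Every binary string that starts with $1$ then denotes
a string of symbols, and every $1$ is a boundary between symbols. Hence there is
nothing malformed to detect and nothing to synchronize. Moreover, a block is
read by a counter that stops at $k$, which is deterministic and needs only a
self-loop. One such deterministic checker, started by the unobservable event,
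performs all the tests, so there is nothing to determinize either. In
Section~\ref{cons}, we derive the theorem of Kr\"otzsch et al.\ from the same
system, and we treat systems with a single unobservable transition. We do not
revisit the results of Balun and Masopust on acyclic systems, on a single
observable event, or on weak opacity.

Several ingredients are borrowed. Writing a computation as a string and guessing
the position of a local error goes back to \citet{Meyer1972} and
\citet[Section~10.6]{Aho1974}; \citet{Kroetzsch2017} observed that it yields
partially ordered automata. Replacing a nondeterministic choice by an
unobservable event is the method of \citet{Balun2019}. Unary codes are standard
as well; \citet{Kao2009}, for instance, use the code $\{1,10,100\}$ in a
universality proof. What we add is the way the code is read and the resulting
one-step reduction.

\section{Preliminaries}
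A \emph{nondeterministic finite automaton} (NFA) has a finite set of states $Q$,
an alphabet of events $\Sigma$, a transition function
$\delta\colon Q\times\Sigma\to2^Q$ extended to sets of states and to strings as
usual, and a set of initial states $I$. Given also a set $F$ of marked states,
it is \emph{universal} if $\delta(I,w)\cap F\ne\emptyset$ for all
$w\in\Sigma^*$. It is \emph{deterministic} (DFA) if it has one initial state and
at most one transition for each state and event; we then treat $\delta$ as a
partial function. It is \emph{partially ordered} (poNFA, poDFA) if all its
cycles are self-loops, and \emph{deadlock-free} if each state has an outgoing
transition. We write $\eps$ for the empty string.

A \emph{discrete-event system} (DES) is an automaton $G=(Q,\Sigma,\delta,I)$
with a distinguished set $\Sigma_o\subseteq\Sigma$ of \emph{observable} events.
The projection $P\colon\Sigma^*\to\Sigma_o^*$ deletes all other events. The
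\emph{estimate} of an observation $w\in\Sigma_o^*$ is
\[
  E(w)=\bigcup\{\delta(I,w')\mid P(w')=w\}.
\]

Hardness refers to polynomial-time many-one reductions. Besides the closure of
\PSpace under complement, we use the theorem of \citet{Savitch1970} that
nondeterministic polynomial space equals \PSpace.

\section{Opacity}
We use the notion of \citet[Definition~1]{Balun2019}, phrased in terms of
estimates.

\begin{defn}[Current-state opacity]
Let $G$ be a DES with a set $Q_S$ of secret states and a set $Q_{NS}$ of
non-secret states. An observation $w$ is \emph{revealing} if $E(w)$ meets $Q_S$
and is disjoint from $Q_{NS}$. The system is \emph{current-state opaque} if it
has no revealing observation.
\end{defn}

This definition allows states that are neither secret nor non-secret.
Corollary~\ref{neutral} shows that Theorem~\ref{main} does not depend on them.

\section{Opacity Verification}
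We first recall the textbook description of a space-bounded computation by a
recurrence, and then build a system that checks the recurrence.

\subsection{Computations as recurrences}
\begin{lem}\label{rec}
For every language $L$ in \PSpace, there are an alphabet
$\Gamma=\{0,\ldots,k\}$, a set $R\subseteq\Gamma$, and a function
$f\colon\Gamma^3\to\Gamma$ with the following property. From an input $z$, one
can compute in polynomial time a string $x_1\cdots x_n$ over $\Gamma$, with
$n\ge3$, whose continuation by
\begin{equation}\label{eq}
  x_{h+n}=f(x_hx_{h+1}x_{h+2})\qquad(h\ge1)
\end{equation}
contains no symbol of $R$ if $z\in L$, and infinitely many occurrences of
symbols of $R$ if $z\notin L$.
\end{lem}
\begin{proof}
Let $M$ be a deterministic one-tape Turing machine that decides $L$ and stays
within the first $s\ge\max(|z|,2)$ cells, where $s$ is a polynomial in $|z|$.
Write a configuration as the string of the contents of these cells, with the
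state attached to the scanned symbol. Let $C_0,C_1,\ldots$ be the configurations
on input $z$, the halting one repeated forever, and put
\[
  x_1x_2x_3\cdots=\#C_0\#C_1\#C_2\cdots,\qquad n=s+2.
\]
Then $x_1\cdots x_n=\#C_0\#$, and $x_{h+n}$ lies $s+1$ positions after
$x_{h+1}$. Thus either both are $\#$, or they describe the same cell in two
consecutive configurations. As the head moves by at most one cell, $x_{h+n}$ is
in both cases a function $f$ of $x_hx_{h+1}x_{h+2}$ that depends only on $M$; on
triples that never occur, $f$ is arbitrary. Number the symbols $0,\ldots,k$, and
let $R$ consist of those that carry the rejecting state.
\end{proof}

\subsection{Partially ordered deterministic automata}
\begin{thm}\label{main}
For DESs given by poDFAs with two observable events and one unobservable event,
current-state opacity is \PSpace-complete. Hardness holds already for
deadlock-free systems with one secret state in which no run uses the
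unobservable event twice.
\end{thm}
\begin{proof}
For membership, which holds for all NFAs, guess a revealing observation event by
event and store only its current estimate. This takes polynomial space, and so
non-opacity and opacity both belong to \PSpace.

For hardness, fix $L$ in \PSpace and an input $z$, and apply Lemma~\ref{rec}. We
build a system $G$ with observable events $0,1$ and unobservable event $a$ that
is opaque if and only if $z\in L$; see Fig.~\ref{fig}. Let
\[
  u=u_1\cdots u_m=1\,0^{x_1}1\,0^{x_2}1\cdots0^{x_n}1,\qquad u_\ell\in\{0,1\}.
\]
The \emph{main path} of $G$ consists of states $p_0,\ldots,p_m$, with $p_0$
initial. It reads $u$ and then anything, and it can be left at any time under
$a$:
\[
  \delta(p_{\ell-1},u_\ell)=p_\ell\ \ (1\le\ell\le m),\qquad
  \delta(p_m,0)=\delta(p_m,1)=p_m,\qquad
  \delta(p_\ell,a)=r\ \ (0\le\ell\le m).
\]
The \emph{checker} consists of the state $r$, an error state $e$, and all
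triples $(i,v,j)$ with $0\le i\le n$, $v\in\Gamma^{\min(i,3)}$, and
$j\in\Gamma$. Here $i$ counts the blocks read so far, $v$ stores the symbols of
the first three, and $j$ counts the zeros of the current block up to $k$. Its
transitions are
\begin{align*}
  \delta(r,1)&=(0,\eps,0),\\
  \delta((i,v,j),0)&=(i,v,\min(j+1,k)),\\
  \delta((i,v,j),1)&=
    \begin{cases}
      (i+1,vj,0)&\text{if } i<3,\\
      (i+1,v,0)&\text{if } 3\le i<n,\\
      e&\text{if } i=n \text{ and } j\ne f(v),
    \end{cases}\\
  \delta(e,0)=\delta(e,1)&=e,
\end{align*}
where $vj$ is $v$ with the symbol $j$ appended. There are no other transitions.
Finally,
\[
  Q_S=\{p_m\},\qquad Q_{NS}=\{e\}\cup\{(1,v,j)\mid v\in\Gamma\setminus R,\ j\in\Gamma\}.
\]

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth,auto,shorten >=1pt,font=\small,
  st/.style={draw,rounded corners=3mm,minimum size=7mm}]
  \node[st] (p0) at (0,0) {$p_0$};
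  \node[st] (p1) at (1.6,0) {$p_1$};
  \node     (pd) at (3.1,0) {$\cdots$};
  \node[st] (pm) at (4.6,0) {$p_m$};
  \node[st] (r)  at (1.6,-1.6) {$r$};
  \node[st] (c0) at (4.6,-1.6) {$0,\eps,0$};
  \node[st] (c1) at (6.8,-1.6) {$0,\eps,1$};
  \node     (cd) at (8.5,-1.6) {$\cdots$};
  \node[st] (ck) at (10.2,-1.6) {$0,\eps,k$};
  \node[st] (d0) at (4.6,-3) {$1,0,0$};
  \node[st] (d1) at (6.8,-3) {$1,1,0$};
  \node[st] (dk) at (10.2,-3) {$1,k,0$};
  \draw (-0.9,0) -- (p0);
  \path (p0) edge node {$u_1$} (p1)
        (p1) edge node {$u_2$} (pd)
        (pd) edge node {$u_m$} (pm)
        (pm) edge[loop right] node {$0,1$} (pm)
        (p0) edge node[swap] {$a$} (r)
        (p1) edge node {$a$} (r)
        (pm) edge node {$a$} (r)
        (r)  edge node[swap] {$1$} (c0)
        (c0) edge node {$0$} (c1)
        (c1) edge node {$0$} (cd)
        (cd) edge node {$0$} (ck)
        (ck) edge[loop right] node {$0$} (ck)
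        (c0) edge node {$1$} (d0)
        (c1) edge node {$1$} (d1)
        (ck) edge node {$1$} (dk);
\end{tikzpicture}
\caption{The main path of $G$ and the part of the checker that reads its first
block}
\label{fig}
\end{figure}

The system is deterministic and deadlock-free, and no run uses $a$ twice. Since
$k$ is a constant, it has $O(n)$ states and can be built in polynomial time.
Every transition other than a self-loop moves forward in the list consisting of
$p_0,\ldots,p_m$, $r$, the triples sorted lexicographically by $(i,j)$, and $e$.
Hence $G$ is a poDFA.

An observation $w$ can lead to the secret state if and only if it starts with
$u$. Such an observation can be written uniquely as
\[
  w=1\,0^{j_1}1\,0^{j_2}1\cdots0^{j_t}1\,0^{j_{t+1}},\qquad t\ge n.
\]
Put $y_h=\min(j_h,k)$ for $1\le h\le t$, so that $y_1\cdots y_n=x_1\cdots x_n$.
A run with observation $w$ can end in $Q_{NS}$ only if it takes $a$ immediately
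before one of the $t+1$ ones, and it may do so before any of them. If it does so
before the $h$th one, the checker is given the blocks with symbols
$y_h,\ldots,y_t$, followed by zeros that affect only the counter $j$. The run
therefore ends in $Q_{NS}$ exactly in the following two cases:
\begin{enumerate}
  \item[(i)] $h=t$ and $y_t\notin R$, where it ends in a triple $(1,y_t,j)$;
  \item[(ii)] $h+n\le t$ and $y_{h+n}\ne f(y_hy_{h+1}y_{h+2})$, where it ends in
  $e$.
\end{enumerate}
So $w$ is revealing if and only if $y_t\in R$ and $y_1\cdots y_t$ obeys the
recurrence~\eqref{eq}, that is, if and only if $y_1\cdots y_t=x_1\cdots x_t$ and
$x_t\in R$. If $z\in L$, there is no such $w$. If $z\notin L$, then $x_t\in R$
for some $t\ge n$, and $1\,0^{x_1}1\cdots0^{x_t}1$ is revealing.
\end{proof}

\section{Consequences}\label{cons}
The following three statements come from small changes to the system $G$ above.
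In each of them, membership in \PSpace follows by guessing a string and storing
the current set of states, as in Theorem~\ref{main}, and so we prove only
hardness.

Opacity is often defined with every state either secret or non-secret. This
makes no difference to the complexity.

\begin{cor}\label{neutral}
For poDFAs with two observable events and one unobservable event, current-state
opacity is \PSpace-complete even if $Q_{NS}=Q\setminus Q_S$.
\end{cor}
\begin{proof}
For $0\le\ell<m$, direct the missing observable transition of $p_\ell$ to $e$,
and add $p_\ell$ to $Q_{NS}$. Declare all states outside $Q_{NS}$ secret, and
call the resulting poDFA $G'$. An observation that does not start with $u$ leads,
without using $a$, to $e$ or to some $p_\ell$ with $\ell<m$, and hence is not
revealing. An observation that starts with $u$ has the same estimate as in $G$,
which contains $p_m$ and no other $p_\ell$. Thus $G$ and $G'$ have the same
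revealing observations.
\end{proof}

Next, we recover the two results on which the original proof was built, namely
the binary case of \citet[Theorem~3]{Kroetzsch2017} and
\citet[Theorem~11]{Balun2019}.

\begin{cor}
For poNFAs over two events, universality is \PSpace-complete, and so is
current-state opacity with both events observable.
\end{cor}
\begin{proof}
In $G'$, delete $r$ and its transitions, add a transition under $1$ from each
$p_\ell$ to $(0,\eps,0)$, and mark the non-secret states. The result is a poNFA
over $\{0,1\}$ in which a string $w$ reaches exactly the nonempty set
$E(w)\setminus\{r\}$, where $E(w)$ is the estimate in $G'$. Since $r$ is secret
and all states are secret or non-secret, this poNFA is universal if and only if
it is opaque, if and only if $G'$ is opaque.
\end{proof}

Finally, the test for the initial configuration can be moved from the main path
to the checker, which leaves only one transition under $a$.

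\begin{cor}
If states may be neither secret nor non-secret, then current-state opacity is
\PSpace-complete for poDFAs with two observable events and a single unobservable
transition.
\end{cor}
\begin{proof}
In $G$, replace the main path by one initial state $p$ with self-loops under $0$
and $1$ and with $\delta(p,a)=r$. Extend each triple $(i,v,j)$ by a flag that
records whether the $i$ symbols read so far are $x_1,\ldots,x_i$; the flag does
not affect membership in $Q_{NS}$. Add a state $g$ with self-loops under $0$ and
$1$, and make it the only secret state. From each flagged state $(n,v,j)$ with
$j=f(v)$, let the previously undefined transition under $1$ go to $g$. The flag
changes only when $i$ grows, and so the result is a poDFA.

An observation that reaches $g$ contains a $1$, and its leading zeros are read
in $p$ and can be dropped. Decode it to $y_1\cdots y_t$ as before. An
observation reaches $g$ if and only if its decoding has the factor
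$x_1\cdots x_{n+1}$, and it reaches $Q_{NS}$ if and only if (i) or (ii) holds for
some $h$. If it is revealing, the suffix of $y_1\cdots y_t$ that starts with this
factor is therefore a prefix of $x_1x_2\cdots$ ending in $R$, and hence
$z\notin L$. Conversely, if $z\notin L$, then $x_t\in R$ for some $t>n$, and
$1\,0^{x_1}1\cdots0^{x_t}1$ is revealing.
\end{proof}

\end{document}
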